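\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\pf}{\noindent\emph{Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On Verifying a Strong Nash Equilibrium\\ Faster than Support Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{strong Nash equilibrium} (SNE) is a strategy profile from which no coalition can profitably deviate. Gatti, Rocco and Sandholm showed that, for a fixed number $n$ of agents with $m$ actions each, an SNE can be verified in polynomial time by inspecting $\Theta(m^{n^2})$ joint supports. We lower the exponent for every fixed $n\ge2$. With two agents it drops from $4$ to $3$, up to logarithmic factors. With $m^{o(1)}$ distinct utility values, or with an additive tolerance $m^{-o(1)}$ on utilities in $[0,1]$, it drops below $n^2-n+0.38$, and to $n^2-n+o(1)$ when $n\ge8$. With arbitrary utilities it drops to $n^2-\delta_n$ for a small $\delta_n>0$. We then give evidence that this last saving cannot be large: for $n\ge9$, an exponent below $n^2-\frac{n^2}{n^2-5n+5}=n^2-1-O(1/n)$ would refute the affine degeneracy conjecture. The same bounds hold for verifying weak and strong Pareto efficiency.
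\end{abstract}

\section{Introduction}

The \emph{Nash equilibrium} (NE) is the standard notion of stability for strategic--form games. Finding one is $\mathcal{PPAD}$--complete~\cite{CDT,DGP}, but checking a proposed one takes a single pass over the utilities, because only pure deviations matter. Agents who can talk before playing may also deviate together, and the \emph{strong Nash equilibrium} (SNE) of Aumann~\cite{Aumann} excludes these deviations as well. A coalition may profit only when several of its members randomize, so even checking a proposed SNE is a non--convex problem.

Gatti, Rocco and Sandholm~\cite{GRS} proved that this problem is in $\mathcal P$ when the number $n$ of agents is constant. They reduce it to a minmax problem and apply the support enumeration of Hansen, Hansen, Miltersen and S{\o}rensen~\cite{HHMS}. With $m$ actions per agent, their stated bound has the factor $m^{n^2+n}$. Their algorithm inspects $\binom mn^n=\Theta(m^{n^2})$ joint supports, and we take the smaller exponent $n^2$ as the baseline. They also report that verification takes up to $80\%$ of the time of their search for an SNE, and call for faster methods. Berthelsen and Hansen~\cite{BH} later showed that deciding the \emph{existence} of an SNE is $\exists\mathbb R$--complete for $n\ge3$. This corrects a corollary of~\cite{GRS}, but their treatment of deviations rests on the same support bound. We know of no faster verification algorithm in the literature. The closest hardness result is in~\cite{HHMS}: $k$--clique reduces to the minmax value of an agent with $2k$ actions who faces two opponents.

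Our contributions follow. Throughout, $n\ge2$ is fixed and $\omega<2.38$ is the exponent of matrix multiplication~\cite{CW}.
\begin{itemize}
\item \emph{Verification}. For arbitrary rational utilities, we verify an SNE with $O(m^{n^2-\delta_n})$ operations, where $\delta_n>0$ is small (Theorem~\ref{thm:general}). If the utilities take $m^{o(1)}$ distinct values, the exponent falls to $n^2-n+\omega-2+o(1)$, and to $n^2-n+o(1)$ for $n\ge8$ (Theorem~\ref{thm:few}). In the latter case the saving is essentially the size $m^n$ of the whole game. The same exponents hold for all games with utilities in $[0,1]$ if a tolerance $m^{-o(1)}$ is allowed (Corollary~\ref{cor:approx}).
\item \emph{Two agents}. For arbitrary rational utilities, $O(m^3\log^2m)$ operations suffice, in place of $\Theta(m^4)$ (Theorem~\ref{thm:two}).
\item \emph{Limits with arbitrary utilities}. For $n\ge9$, we reduce affine degeneracy testing in dimension $(n-1)(n-4)$ to verification (Theorem~\ref{thm:deg}). Under the affine degeneracy conjecture, the optimal exponent therefore lies between $n^2-1-O(1/n)$ and $n^2-\delta_n$, and is larger than $n^2-2$.
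\item \emph{Limits with few utility values}. We reduce $(n^2-n+1)$--clique and Max--$k$--SAT to verification (Theorem~\ref{thm:clique}). With two agents, beating our exponent $\omega$ would detect triangles faster than matrix multiplication. An exponent $(1-\eta)n^2$ for infinitely many $n$, with $\eta>0$ fixed, would give an exponential speedup for Max--$k$--SAT that is independent of $k$.
\end{itemize}

The algorithms and reductions are unconditional. The lower bounds drawn from the reductions are not, and this matters: the 3SUM and APSP hypotheses~\cite{AV} and the hyperclique and Max--3--SAT hypotheses~\cite{ALPPW,CIMY,Fischer} were refuted in 2026. We assume none of them. The new hyperclique algorithms also do not subsume ours. They find a $k$--vertex pattern in an $h$--uniform hypergraph in time $O(m^{(1-\epsilon_h)k})$ for all $k>h$~\cite{Fischer}, which applies to games with few utility values on taking $h=n$ and $k=n^2$. The case $k=h+1$ forces $\epsilon_h\le1/(h+1)$, because the input must be read. That bound thus cannot give an exponent below $n^2-n+n/(n+1)$, and ours is smaller for every $n\geq2$.

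\section{Game--theoretic preliminaries}

Write $[n]=\{1,\dots,n\}$. A game is a tuple $(N,A,U)$ where:
\begin{itemize}
\item $N=[n]$ is the set of agents;
\item $A=A_1\times\dots\times A_n$ is the set of action profiles, and $m=\max_i|A_i|\geq2$;
\item $U=(U_1,\dots,U_n):A\to\mathbb Q^n$ gives the utilities.
\end{itemize}
Agents randomize independently, also inside a coalition. Every function on $A$ is extended to mixed profiles by expectation.

A \emph{profitable deviation} from $\x$ for a non--empty coalition $C$ is a tuple $\y_C$ of mixed strategies with $U_i(\y_C,\x_{-C})>U_i(\x)$ for all $i\in C$. The profile $\x$ is an SNE if no coalition has one, and it is \emph{weakly Pareto efficient} if $N$ has none. It is \emph{strongly Pareto efficient} if no $\y$ satisfies $U(\y)\ge U(\x)$ and $U(\y)\ne U(\x)$. By \emph{verification} we mean deciding any one of these three properties for a given game and rational profile $\x$.

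We count arithmetic operations and comparisons on rationals. Constants may depend on $n$. Suppose that the input consists of $L$--bit integers over an $L$--bit common denominator. Our deterministic algorithms then handle only numbers of $O(L+\log m)$ bits, so their bit complexity is larger by a factor $(L+\log m)^{O(1)}$.

Let $G(a)=U(a)-U(\x)$ be the \emph{gain} at $a\in A$. A \emph{frame} is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of maps $\sigma_i:[n]\to A_i$, not necessarily injective. For $\ell\in[n]^n$, put $\sigma(\ell)=(\sigma_1(\ell_1),\dots,\sigma_n(\ell_n))$ and $G^\sigma(\ell)=G(\sigma(\ell))$. The array $G^\sigma$ has constant size. The next lemma is the content of the known algorithm~\cite{GRS,HHMS}, and its support bound goes back to~\cite{SS}.

\begin{lem}\label{lem:frame}
For each notion of Pareto efficiency there is a Boolean combination $\psi$ of polynomial inequalities with integer coefficients, depending only on $n$, such that $\x$ is inefficient if and only if $\psi(G^\sigma)$ holds for some frame $\sigma$. All coalitions other than $N$ can be checked with $O(m^{n^2-n})$ operations.
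\end{lem}
\pf Take any profile $\y$ and agent $j$. Over the strategies of $j$, maximize $G_n$ while keeping $G_1,\dots,G_{n-1}$ at their values in $\y$. This linear program has $n$ equality constraints, counting the sum of the probabilities. It therefore has an optimal solution with at most $n$ non--zero entries. Doing this for each agent in turn gives a profile $\y'$ carried by a frame, with $G(\y')\ge G(\y)$. The existence of a dominating profile on a given frame is a first--order statement about $G^\sigma$. The Tarski--Seidenberg theorem turns it into $\psi$.

For a coalition of $c<n$ agents, compute the game induced by $\x_{-C}$ with $O(m^n)$ operations and inspect its $O(m^{c^2})$ frames. Finally, $\max\{n,(n-1)^2\}\le n^2-n$. \eop

None of our exponents is below $n^2-n$. Our algorithms thus only need to decide whether some frame satisfies $\psi$.

\section{SNE verification}

We first show that inspecting all the frames is never optimal. The method is to answer many tests at once by geometric searching, as is done for algebraic degeneracy testing in~\cite{CS}.

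\begin{thm}\label{thm:general}
For every fixed $n\ge2$ there is $\delta_n>0$ such that verification can be done deterministically with $O(m^{n^2-\delta_n})$ operations. On a real RAM, it can be done in expected time $m^{n^2-n^{-n}}\log^{O(1)}m$.
\end{thm}
\pf Enumerate the $O(m^{n^2-n})$ choices of $\sigma_1,\dots,\sigma_{n-1}$. For one such choice, each action $b\in A_n$ has a \emph{slice} $c_b\in\mathbb Q^q$ with $q=n^n$. It lists the $n$ gains at the $n^{n-1}$ profiles formed by $b$ and the chosen actions. We must decide whether $\psi(c_{b_1},\dots,c_{b_n})$ holds for some $b_1,\dots,b_n\in A_n$. We treat $w=(c_{b_1},\dots,c_{b_{n-1}})$ as a query that asks for a suitable $b_n$. There are $O(m^{n-1})$ queries.

\emph{Step 1: point location}. We recall the method of Dobkin and Lipton~\cite{DL}. For fixed $D$, it preprocesses $h\geq2$ affine functions on $\mathbb R^D$ with $h^{O(1)}$ operations. The result is a partition into cells, each stored with the signs that the functions take on it. The cell of a query point is found with $O(\log h)$ operations.

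The construction is by induction on $D$, and $D=0$ is trivial. A function that involves the last coordinate vanishes on a graph $u_D=\phi(u_1,\dots,u_{D-1})$. Apply the induction hypothesis to the pairwise differences of these $\phi$, together with the functions that do not involve $u_D$. Above each resulting cell the graphs have a fixed order. They cut the cylinder above that cell into at most $2h+1$ cells, among which we use binary search. Every number is obtained from $O(1)$ input numbers by $O(1)$ operations.

\emph{Step 2: grouping}. Let $u(w)$ be the vector of all monomials in $w$ up to the maximum degree in $\psi$. It has constant dimension. For fixed $b$, each polynomial of $\psi(w,c_b)$ is an affine function of $u(w)$. Split $A_n$ into groups of at most $g$ actions, and apply Step~1 to the $O(g)$ functions of each group. The signs stored at a cell determine whether some action in the group satisfies $\psi$, and we record that bit. This costs $O(g^\kappa)$ per group, for a constant $\kappa\ge1$. With $g=\lceil m^{1/\kappa}\rceil$, the total is
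\[
O\Big(m^{n^2-n}\cdot\frac mg\,\big(g^\kappa+m^{n-1}\log g\big)\Big)=O\big(m^{n^2-1/\kappa}\log m\big).
\]
Any positive $\delta_n<1/\kappa$ will do.

For the second claim we use \cite[Theorem~1.4]{AMS}. It preprocesses any $m$ points of $\mathbb R^q$ in expected time $O(m^{3/2})$, after which the points in a semialgebraic set of constant complexity are counted in time $m^{1-1/q}\log^{O(1)}m$. Apply it to the slices, with query sets $\{c:\psi(w,c)\}$. \eop

The saving is much larger when the utilities take few values, as in win--lose games. Define
\[
e_n=n^2-n+\omega-2\quad(2\le n\le7),\qquad e_n=n^2-n\quad(n\ge8).
\]
In particular, $e_2=\omega$ and $e_3<6.38$, against the baselines $4$ and $9$.

\begin{thm}\label{thm:few}
Let $n\ge2$ be fixed. If $U$ takes at most $K$ distinct vector values, verification can be done deterministically with $K^{n^n}m^{e_n+o(1)}$ operations.
\end{thm}
\pf The proof has two steps:
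\begin{itemize}
\item (\emph{Step 1}) we guess the array $G^\sigma$, which makes the $n$ actions of agent~2 independent of each other;
\item (\emph{Step 2}) we search for them by matrix multiplication, in the way Eisenbrand and Grandoni~\cite{EG} search for dominating sets.
\end{itemize}

\emph{Step 1}. A \emph{pattern} is a map $\Pi$ from $[n]^n$ to the set of values of $G$. There are at most $K^{n^n}$ patterns. For each one that satisfies $\psi$, we must decide whether $G^\sigma=\Pi$ for some frame. Enumerate the $O(m^{n(n-2)})$ choices of $\sigma_3,\dots,\sigma_n$. For $l,l'\in[n]$, let $E_{l,l'}$ be the $0/1$ matrix with $E_{l,l'}[a_1,a_2]=1$ exactly when
\[
G(a_1,a_2,\sigma_3(\ell_3),\dots,\sigma_n(\ell_n))=\Pi(l,l',\ell_3,\dots,\ell_n)\qquad\text{for all }\ell_3,\dots,\ell_n\in[n].
\]
Then $G^\sigma=\Pi$ if and only if $E_{l,l'}[\sigma_1(l),\sigma_2(l')]=1$ for all $l,l'$. None of these conditions involves two values of $\sigma_2$. Hence a given $\sigma_1$ can be completed if and only if
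\begin{equation}\label{eq:count}
\sum_{a_2\in A_2}\ \prod_{l=1}^nE_{l,l'}[\sigma_1(l),a_2]>0\qquad\text{for every }l'\in[n].
\end{equation}

\emph{Step 2}. Let $s=\lfloor n/2\rfloor$. Split $\sigma_1$ into its first $s$ values $\sigma'$ and its other values $\sigma''$, and put
\[
X_{l'}[\sigma',a_2]=\prod_{l\le s}E_{l,l'}[\sigma'(l),a_2],\qquad
Y_{l'}[a_2,\sigma'']=\prod_{l>s}E_{l,l'}[\sigma''(l),a_2].
\]
The sum in~(\ref{eq:count}) is the entry $(\sigma',\sigma'')$ of $X_{l'}Y_{l'}$. Forming these matrices and scanning the $n$ products takes $O(m^n)$ operations.

Each product has dimensions at most $m^s\times m\times m^{n-s}$. Cutting it into $m^{n-2}$ square products gives the cost $m^{n-2+\omega+o(1)}$. If $n\ge8$, then $m\le(m^s)^{1/4}$. An $M\times M^{0.29}$ matrix and an $M^{0.29}\times M$ matrix can be multiplied with $M^{2+o(1)}$ operations~\cite{Cop}. We need at most $m^{n-2s}$ such products with $M=m^s$, so the cost is $m^{n+o(1)}$. Multiplying by the numbers of patterns and of choices of $\sigma_3,\dots,\sigma_n$ proves the theorem. \eop

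Algorithm~\ref{alg:few} summarizes the procedure. It uses only the gain array, so it can also be run on rounded gains.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FORALL{patterns $\Pi$ that satisfy $\psi$, and all $\sigma_3,\dots,\sigma_n$}
\STATE compute $X_{l'}Y_{l'}$ for $l'=1,\dots,n$
\IF{some position is positive in all $n$ products}
\RETURN $\mathsf{false}$
\ENDIF
\ENDFOR
\RETURN $\mathsf{true}$
\end{algorithmic}
\caption{$\mathsf{efficientByPatterns}(G)$}
\label{alg:few}
\end{algorithm}

\begin{cor}\label{cor:approx}
Let $n\ge2$ be fixed, let the utilities lie in $[0,1]$, and let $0<\varepsilon\le1/2$ be rational. With $\varepsilon^{-O(1)}m^{e_n+o(1)}$ operations, one can certify either that $\x$ is not an SNE, or that no coalition can raise the utility of each of its members by more than $\varepsilon$.
\end{cor}
\pf Check the proper coalitions exactly by Lemma~\ref{lem:frame}. Round each gain down to a multiple of $\varepsilon$. The new array $G'$ has $O(\varepsilon^{-n})$ values, and $G'_i\le G_i<G'_i+\varepsilon$. Use Algorithm~\ref{alg:few} to decide whether some $\y$ has $G'_i(\y)>0$ for all $i$. If so, $\y$ is a profitable deviation. If not, no $\y$ has $G_i(\y)>\varepsilon$ for all $i$. \eop

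\section{SNE verification with 2 agents}

With two agents we can save almost a full factor $m$ without any restriction on the utilities. Once agent~1 is confined to two actions, her strategy has one parameter, and all the supports of agent~2 can be handled in one sweep.

\begin{thm}\label{thm:two}
For $n=2$, verification can be done deterministically with $O(m^3\log^2m)$ operations.
\end{thm}
\pf By Lemma~\ref{lem:frame}, it suffices to spend $O(m\log^2m)$ operations on each pair of actions of agent~1. Fix a pair, and let $t\in[0,1]$ be the probability of the first action. The gains $\alpha_j(t)$ and $\beta_j(t)$ of the two agents at action $j\in A_2$ are affine in $t$. Call $t$ \emph{good} if some mixed strategy of agent~2 makes both gains positive.

\emph{Step 1: a criterion}. Consider the intervals $I_j=\{t:\alpha_j(t)>0\}$ and $J_j=\{t:\beta_j(t)>0\}$. If $I_j\cap J_j\ne\emptyset$ for some $j$, we have found a good $t$. Assume otherwise, and define
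\[
f_j(t)=\frac{\beta_j(t)}{\beta_j(t)-\alpha_j(t)}\qquad(t\in I_j\cup J_j).
\]
By the minimax theorem, $t$ is good if and only if the sets
\[
\{\lambda\in[0,1]:\lambda\alpha_j(t)+(1-\lambda)\beta_j(t)>0\},\qquad j\in A_2,
\]
cover $[0,1]$. The $j$--th set is $(f_j(t),1]$ if $t\in I_j$, is $[0,f_j(t))$ if $t\in J_j$, and is empty otherwise. Here $0\le f_j<1$ on $I_j$, and $0<f_j\le1$ on $J_j$. So $t$ is good if and only if
\begin{equation}\label{eq:env}
\min_{j:\,t\in I_j}f_j(t)<\max_{j:\,t\in J_j}f_j(t),
\end{equation}
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

\emph{Step 2: the sweep}. Two of the functions $f_j$ either coincide, in which case we break ties by index, or agree at no more than two points. Consider $m$ continuous functions, each defined on an interval, that cross pairwise at most twice. Their lower or upper envelope has at most $\lambda_4(m)=O(m\log m)$ pieces, where $\lambda_4$ is the Davenport--Schinzel function of order four. Divide and conquer computes it with $O(\lambda_4(m)\log m)$ operations~\cite{SA}. Our breakpoints are roots of rational polynomials of degree at most two, so each comparison takes $O(1)$ rational operations.

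Compute the two envelopes in~(\ref{eq:env}) and merge their breakpoints. Between consecutive breakpoints, (\ref{eq:env}) is one inequality of degree at most two. The breakpoints themselves can be skipped, because the good $t$ form a relatively open subset of $[0,1]$. This decides weak efficiency, and hence the SNE property.

\emph{Step 3: strong efficiency}. Suppose that $\x$ is weakly but not strongly efficient. For some pair and some $t$, a strategy of agent~2 then gives, say, a positive first gain and a zero second gain. No $j$ has $\beta_j(t)>0$, since a small weight on $j$ would make both gains positive. So every action in use has $\beta_j(t)=0$, and one of them has $\alpha_j(t)>0$. It therefore suffices to test, for each pair and each single $j$, whether $(\alpha_j(t),\beta_j(t))$ is non--negative and non--zero for some $t$. These tests take $O(m^3)$ operations in total. \eop

\begin{exam}
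Let the gains be $(5,-1)$ and $(-1,5)$ on the diagonal of a $2\times2$ array, and $(-1,-1)$ elsewhere. If either agent plays a pure strategy, some gain equals $-1$. We have $f_1(t)=\frac1{6t}$ on $I_1=(\frac16,1]$, and $f_2(t)=1-\frac1{6(1-t)}$ on $J_2=[0,\frac56)$. Since $f_1(\frac12)<f_2(\frac12)$, the sweep finds a deviation. Indeed, uniform play gives each agent a gain of $\frac12$.
\end{exam}

\section{Limits to faster verification}

We now ask how much more can be saved. Call $\x$ \emph{stable} if it is a strongly Pareto efficient SNE, and \emph{dominated} if it is not weakly Pareto efficient. Each of the three verification problems distinguishes these two cases, so the reductions below apply to all three.

\subsection{Basic construction}

We attach labels to the actions and force the agents to use all the labels, following an idea of~\cite{Borgs,HHMS} for two opponents. To approach the exponent $n^2$, all $n$ actions used by each of the $n$ agents must carry information. The difficulty is that no utility entry sees two actions of the same agent. We overcome it by imposing linear relations between the agents, so that the others can stand in for any one of them. This resembles the use of parities in batch codes~\cite{IKOS}.

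Let each $A_i$ be the disjoint union of non--empty sets $A_{i,l}$, one for each \emph{label} $l\in[n]$. We call $(i,l)$ a \emph{slot}. A frame is \emph{proper} if $\sigma_i(l)\in A_{i,l}$ for all slots. Let
\[
\zeta_{i,l}(a)=\mathbf 1[a_i\in A_{i,l}]-1/n .
\]
For a profile $\y$, let $z$ be the expectation of the matrix $\zeta$. Agent~$i$ uses label $l$ with probability $1/n+z_{i,l}$, and the rows of $z$ sum to zero. Call $\y$ \emph{balanced} if the columns also sum to zero. We write $\|z\|$ for the Euclidean norm.

For each slot, independently draw $\sigma_i(l)$ from $\y_i$ conditioned on label $l$, choosing arbitrarily if that label has probability zero. This expresses the outcome distribution of $\y$ as an average of outcome distributions of profiles that are carried by proper frames and have the same $z$. To bound a function from above on balanced profiles, we may therefore assume that the profile is carried by a proper frame.

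\begin{lem}\label{lem:game}
Let $R:A\to\mathbb Z$ satisfy $|R|\le\rho$. With $O(|A|)$ operations, one can build a game with one extra action per agent, integer utilities of magnitude $O(\rho)$, and a pure NE $\x$ such that:
\begin{itemize}
\item if $R(\y)>0$ for some balanced $\y$, then $\x$ is dominated;
\item if $R(\y)<0$ for all balanced $\y$, then $\x$ is stable.
\end{itemize}
\end{lem}
\pf For $a\in A$ and $l\in N$, set
\[
U_l(a)=R(a)+2n\rho\sum_i\zeta_{i,l}(a).
\]
As in~\cite{BH}, give each agent an extra action $\bot$, and let all utilities be zero whenever someone plays it. Let $\x=(\bot,\dots,\bot)$. No proper coalition can change any utility. The utility vector of any profile is either zero or a positive multiple of that of a profile on $A$. So we consider only profiles on $A$.

If $\y$ is balanced, then $U_l(\y)=R(\y)$ for all $l$, which gives the first claim.

For an arbitrary $\y$, let $S_l=\sum_iz_{i,l}$ and $\mu=-\min_lS_l\ge0$. The positive $S_l$ sum to the total deficit of the other labels, which is at most $n\mu$. From each label with $S_l>0$, remove probability mass $S_l$, taken from any of the agents. Let those agents put the removed mass on the deficient labels so as to cancel the deficits. This gives a balanced $\y'$. The total variation distances between $\y_i$ and $\y'_i$ sum to at most $n\mu$, so $|R(\y)-R(\y')|\le2n\rho\mu$. Hence
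\[
\min_lU_l(\y)=R(\y)-2n\rho\mu\le R(\y'),
\]
which gives the second claim. \eop

Consider variables $\xi_{i,t}$, where $\xi_{i,t}$ belongs to agent~$i$. A polynomial is \emph{separated} if each of its monomials has degree at most one in the variables of each agent. By independence, a separated polynomial $f$ satisfies $\mathbb E f(\zeta)=f(z)$. An example is
\[
\Phi(z)=-\sum_{i\ne j}\sum_lz_{i,l}z_{j,l}.
\]
It equals $\|z\|^2$ when the columns of $z$ sum to zero. Also, $\Phi(\zeta(a))$ is an integer: it is $n-1$ minus the number of ordered pairs of distinct agents with equal labels.

\begin{lem}\label{lem:sep}
Let $r<n$, and impose the equations
\begin{equation}\label{eq:checks}
\sum_{i=1}^ni^{\,j}\,\xi_{i,t}=s_{j,t}\qquad(0\le j<r,\text{ all }t),
\end{equation}
where the $s_{j,t}$ are integers bounded in terms of $n$. Let $f$ have degree at most $k$, and let $P\subseteq N$ satisfy $|P|+k-1\le r$. Then $f$ agrees on the solutions of~(\ref{eq:checks}) with a separated polynomial of degree at most $k$ that has no variable of an agent in $P$. It is obtained by replacing each monomial with $O(1)$ monomials, whose coefficients have bounded numerators and denominators.
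\end{lem}
\pf Let $Q\subseteq N$ with $|Q|\le r$. For each $t$, the first $|Q|$ equations form a non--singular Vandermonde system in the variables $\xi_{i,t}$, $i\in Q$. Each of these is thus an affine function of the variables of agents outside $Q$.

Process the factors of a monomial one at a time. Let $Q$ consist of $P$ and the agents that occur in the processed part, so that $|Q|\le|P|+k-1$. If the next factor belongs to an agent in $Q$, substitute its affine expression and expand. Then continue in each resulting term. \eop

\subsection{Arbitrary utilities}

In \emph{affine degeneracy testing} we are given $M$ points of $\mathbb Z^d$ with $B$--bit coordinates, and we ask whether $d+1$ of them lie on a common hyperplane. The classical algorithms use $O(M^d)$ operations, and improving on them is a long--standing open problem~\cite{CS}. The \emph{affine degeneracy conjecture}~\cite{EHM} says that this exponent is optimal. We use it in the following form: for fixed $d$ and $\eta>0$, no algorithm runs in time $M^{d-\eta}B^{O(1)}$.

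\begin{thm}\label{thm:deg}
Fix $n\ge9$ and let $d=(n-1)(n-4)$. From an instance of affine degeneracy testing in dimension $d$, one can build $\log^{O(1)}M$ games with $n$ agents, each with a given pure NE. The games have $m=O(M^{(d+1)/n^2})$ and $O(B)$--bit integer utilities, and are built in time $M^{(d+1)/n}(B+\log M)^{O(1)}$. If the points are degenerate, one of the given NEs is dominated. Otherwise all of them are stable.
\end{thm}
\pf The actions in a frame will encode $d+1$ points, and the probabilities of the labels will encode a hyperplane. There are four steps.

\emph{Step 1: lists of affine functions}. Any $d+1$ distinct indices, written in binary, can be told apart on at most $d$ bit positions. Enumerate these positions and $d+1$ distinct patterns on them. Each of the $\log^{O(1)}M$ choices gives $d+1$ disjoint lists of points, and we discard a choice with an empty list. Every set of $d+1$ points has one point in each list for some choice.

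Enumerate also a position $c\in[d+1]$. For $h\in\mathbb R^d$, let $g(h)\in\mathbb R^{d+1}$ be $h$ with a $1$ inserted at position $c$. Replace each point $v$ by the affine function $h\mapsto\langle(v,1),g(h)\rangle$. Its coefficients are integers of magnitude at most $H=2^B$. Put $\Lambda=(d+1)!\,H^d$. We have two cases.
\begin{itemize}
\item[(a)] If the points are degenerate, then in some instance there are functions $\phi_0,\dots,\phi_d$, one per list, with a common zero in $[-1,1]^d$. To see this, scale the coefficient vector of the hyperplane so that an entry of largest magnitude equals $1$.
\item[(b)] Otherwise, in every instance, every choice $\phi_0,\dots,\phi_d$ satisfies $\max_k|\phi_k(h)|\ge1/\Lambda$ for all $h\in\mathbb R^d$. Indeed, the integer matrix $V$ with rows $(v,1)$ is non--singular. The entries of $V^{-1}$ have magnitude at most $d!\,H^d$, so $1\le\|g(h)\|_\infty\le\Lambda\|Vg(h)\|_\infty$.
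\end{itemize}
We build one game for each instance.

\emph{Step 2: the actions}. Let $b=\lceil n^{-2}\log_2M\rceil$. Address each list by strings of $n^2b$ bits, repeating entries if necessary. Let each $A_{i,l}$ be a copy of $\{0,1\}^{(d+1)b}$, which gives the stated bound on $m$. Read the slots of a proper frame in the order $(1,1),(2,1),\dots,(n,1),(1,2),\dots$. They spell a string of $n^2(d+1)b$ bits, which we cut into $d+1$ addresses. Proper frames thus encode all the choices $\phi_0,\dots,\phi_d$.

For $n\ge9$ we have $n^2\le2(n^2-5n+5)=2(d+1)$, so an address is at most two slots long. The $k$--th address therefore lies in a set $S_k$ of at most three consecutive slots. These slots belong to distinct agents, who form a set $P_k$. Let $\chi_k(a)=1$ if $a_i\in A_{i,l}$ for all $(i,l)\in S_k$, and $\chi_k(a)=0$ otherwise. When $\chi_k(a)=1$, the actions of the agents in $P_k$ determine a function $\phi_k^a$ in the $k$--th list.

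\emph{Step 3: the function $R$}. Let $Z$ be the space of real $n\times n$ matrices with zero row sums and with
\[
\sum_ii^{\,j}z_{i,l}=0\qquad(j=0,1,2,3;\ l\in[n]).
\]
The $d$ entries with $i\ge5$ and $l<n$ are free coordinates on $Z$. Indeed, the row sums determine the rest of rows $5,\dots,n$. A Vandermonde system then determines rows $1,\dots,4$, whose sums vanish by linearity. Let $h(z)$ be the vector of these $d$ entries, multiplied by an integer constant. Choose the constant so large that every point of $[-1,1]^d$ equals $h(z)$ for some $z\in Z$ with $\|z\|\le1/(4n)$. Put
\[
T(z)=\sum_{j=1}^3\sum_l\Big(\sum_ii^{\,j}z_{i,l}\Big)^2 .
\]
Lemma~\ref{lem:sep} provides the following separated polynomials of degree at most two.
\begin{itemize}
\item With $r=1$ and $P=\emptyset$, it gives $\hat T$, which equals $T$ when the column sums are zero.
\item With $r=4$ and $P=P_k$, it gives $Q_{k,\phi}$ for each $\phi$ in the $k$--th list. This polynomial equals $\phi(h(z))^2$ on $Z$, has no variable of an agent in $P_k$, and has coefficients of magnitude $O(H^2)$.
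\end{itemize}
With $\Gamma_1=16n^3\Lambda^2$, and $\Gamma_2$ to be chosen below, define
\[
R(a)=1-8n^2\Phi(\zeta(a))-\Gamma_1\sum_{k:\,\chi_k(a)=1}Q_{k,\phi_k^a}(\zeta(a))-\Gamma_2\hat T(\zeta(a)).
\]
Let $\y$ be a balanced profile on a proper frame that encodes $\phi_0,\dots,\phi_d$. Since $\chi_k$ and $Q_{k,\phi_k}$ depend on disjoint sets of agents,
\begin{equation}\label{eq:R}
R(\y)=1-8n^2\|z\|^2-\Gamma_1\sum_k\pi_k\,Q_{k,\phi_k}(z)-\Gamma_2T(z),
\qquad \pi_k=\prod_{(i,l)\in S_k}\Big(\frac1n+z_{i,l}\Big)\in[0,1].
\end{equation}

\emph{Step 4: correctness}. In case~(a), choose $z\in Z$ with $\|z\|\le1/(4n)$ such that $h(z)$ is the common zero. This $z$ defines a balanced profile on the corresponding frame, and~(\ref{eq:R}) gives $R(\y)\ge1/2$.

In case~(b), consider any $\y$ as in~(\ref{eq:R}), and let $z'$ be the orthogonal projection of $z$ onto $Z$. On the matrices with zero row and column sums, $T$ is a fixed positive semidefinite form with kernel $Z$. Hence $\|z-z'\|=O(\sqrt{T(z)})$. We also have $\|z'\|\le\|z\|\le\sqrt n$, and on this ball each $Q_{k,\phi}$ has Lipschitz constant $O(H^2)$. So, for an integer $C$ that depends only on $n$,
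\[
R(\y)\le1-8n^2\|z\|^2-\Gamma_1\sum_k\pi_k\,\phi_k(h(z'))^2+C\Gamma_1H^2\sqrt{T(z)}-\Gamma_2T(z).
\]
Take $\Gamma_2=(C\Gamma_1H^2)^2$. The last two terms then sum to at most $1/4$. If $\|z\|\ge1/(2n)$, then $8n^2\|z\|^2\ge2$. Otherwise every $\pi_k$ is at least $(2n)^{-3}$, and~(b) gives $\Gamma_1\sum_k\pi_k\phi_k(h(z'))^2\ge2$. In both cases $R(\y)\le-3/4$. By averaging over frames, this holds for all balanced profiles.

A constant multiple of $R$ is integer--valued and has magnitude $H^{O(1)}$. Lemma~\ref{lem:game} completes the proof. \eop

\begin{cor}\label{cor:deg}
Assume the affine degeneracy conjecture, and fix $n\ge9$. If verification can be done in $m^e(L+\log m)^{O(1)}$ bit operations, then
\[
e\ \ge\ n^2-\frac{n^2}{n^2-5n+5}\ >\ n^2-2 .
\]
This holds even if $\x$ is promised to be a pure NE.
\end{cor}
\pf Theorem~\ref{thm:deg} solves affine degeneracy testing in time $M^{\max\{e,n\}(d+1)/n^2}(B+\log M)^{O(1)}$. Since $(d+1)/n<d$, the conjecture forces $e\ge n^2d/(d+1)$. \eop

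\subsection{Few utility values}

Theorem~\ref{thm:few} beats the bound of Corollary~\ref{cor:deg} when there are few utility values, so that case needs different reductions. For weights $w:A\to\mathbb Z$, write $w[\sigma]=\sum_{\ell\in[n]^n}w(\sigma(\ell))$.

\begin{lem}\label{lem:weights}
Let $|w|\le W$ with $W\ge1$ an integer. With $O(|A|)$ operations, one can build a game with one extra action per agent, integer utilities of magnitude $O(W^2)$, and a pure NE. This NE is dominated if $w[\sigma]>0$ for some proper frame $\sigma$, and is stable otherwise.
\end{lem}
\pf Apply Lemma~\ref{lem:game} to $R=4n^nw-2-\Gamma\,\Phi(\zeta)$, with $\Gamma=4n^{2n+2}W^2$. Uniform play on a proper frame $\sigma$ gives $R=4w[\sigma]-2$, which is positive if $w[\sigma]\ge1$. Any balanced $\y$ on $\sigma$ satisfies
\[
w(\y)\le n^{-n}w[\sigma]+W\sum_{i,l}|z_{i,l}|\le n^{-n}w[\sigma]+nW\|z\|.
\]
Therefore
\[
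R(\y)\le4w[\sigma]-2+4n^{n+1}W\|z\|-\Gamma\|z\|^2\le4w[\sigma]-1,
\]
which is negative if $w[\sigma]\le0$. \eop

\begin{thm}\label{thm:clique}
Fix $n\ge2$.
\begin{itemize}
\item[(i)] Let $k=n^2-n+1$. Consider a complete $k$--partite graph with parts of size $M$ and integer edge weights in $[-W,W]$, $W\geq1$. Deciding whether it has a $k$--clique of positive weight reduces, with $O(M^n)$ operations, to one verification instance with $m=nM+1$ and integer utilities of magnitude $O(W^2)$. Unweighted $k$--clique reduces in the same way, with utilities of magnitude $O(1)$.
\item[(ii)] Let $2\le k\le n$ and $e\ge n$. Suppose that verification takes time $m^{e+o(1)}$ whenever the utilities are integers of magnitude $\log^{O(1)}m$ and $\x$ is pure. Then Max--$k$--SAT on $\nu$ variables, without repeated clauses, can be solved in time $2^{(\gamma+o(1))\nu}$, where
\[
\gamma=\frac e{n^2}+\binom k2\frac{\log_2(n+1)}n .
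\]
\end{itemize}
\end{thm}
\pf In both parts we build weights for Lemma~\ref{lem:weights}. To \emph{place} a function at a label profile $\ell$ means to add it to $w(a)$ for all $a$ whose labels are $\ell$. The function may depend on all the actions in $a$.

\emph{Part (i)}. Let each $A_{i,l}$ be a copy of $\mathbb Z/M\mathbb Z$. Identify the parts of the graph with the $k$ slots other than $(n,2),\dots,(n,n)$. Call a proper frame \emph{consistent} if $\sum_i\sigma_i(l)=0$ for every $l\ge2$. Consistent frames correspond bijectively to choices of one vertex per part.

Consider two parts $(i,l)$ and $(j,l')$. If $i\ne j$, place their edge weight at any label profile that contains both slots. If $i=j$, we may assume that $l'\ge2$. Use the profile in which agent~$i$ has label $l$ and all the others have label $l'$. In a consistent frame, $\sigma_i(l')$ is minus the sum of the actions of the others, so we compute the edge weight from that value.

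Finally, for each $l\ge2$, place at $(l,\dots,l)$ a penalty $-k^2W$ that applies when the actions do not sum to zero. Then $w[\sigma]$ is the weight of the clique if $\sigma$ is consistent, and is at most zero otherwise.

For unweighted $k$--clique, take $k$ copies of the vertex set. Give weight $0$ to adjacent pairs and $-1$ to all other pairs, and add $1$ to every pair between the first two parts.

\emph{Part (ii)}. We split the variables into blocks, as in~\cite{Williams}. Pad so that $\nu=n^2b$, and call the variables $\xi_{i,l,t}$ with $i,l\in[n]$ and $t\in[b]$. Let each $A_{i,l}$ be a copy of $\{0,1\}^b$, so that proper frames are assignments. For a target $\tau$, let $f$ be the number of satisfied clauses minus $\tau-1$. It is a polynomial of degree at most $k$ with integer coefficients of total magnitude $\nu^{O(1)}$.

Enumerate the values $s_{j,l,t}\in\{0,\dots,n^{j+1}\}$ of the sums $\sum_ii^{\,j}\xi_{i,l,t}$, for $0\le j\le k-2$ and all $l,t$. There are at most $(n+1)^{\binom k2nb}$ choices. For each choice, Lemma~\ref{lem:sep} with $r=k-1$ and $P=\emptyset$ gives a separated polynomial $\hat f$ with integer coefficients. It equals a fixed positive multiple of $f$ on the assignments that have these sums.

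Each monomial of $\hat f$ involves slots of distinct agents, so we can place it at a label profile that contains them. At each $(l,\dots,l)$, place a penalty that applies when a sum with label $l$ has the wrong value. Its magnitude is the total magnitude of the coefficients of $\hat f$. A proper frame now has positive weight if and only if it has the prescribed sums and satisfies at least $\tau$ clauses.

Each game has $m=n2^b+1$ and utilities of magnitude $\nu^{O(1)}=\log^{O(1)}m$. It is built and verified in time $2^{(e+o(1))b}$. Multiplying by the number of choices, and by the $\nu^{O(1)}$ targets, gives the bound. \eop

For $n=2$, part~(i) shows that verification with bounded utilities is at least as hard as triangle detection. The exponent $e_2=\omega$ is thus optimal unless triangles can be detected polynomially faster than matrices can be multiplied. With arbitrary utilities, part~(i) gives only the weighted triangle problem. That problem is now known to be subcubic~\cite{AV}, so we do not claim that Theorem~\ref{thm:two} is optimal.

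For large $n$, suppose that the exponent in Theorem~\ref{thm:few} could be lowered to $(1-\eta)n^2$ for a fixed $\eta\in(0,1)$ and infinitely many $n$. Part~(ii) would then solve Max--$k$--SAT in time $O(2^{(1-\eta/2)\nu})$ for every fixed $k$. The savings in~\cite{ALPPW,Fischer} depend on $k$, and we know of no algorithm of this strength.

\section{Conclusions and future work}

For every fixed number of agents, an SNE can be verified polynomially faster than by support enumeration, and so can both kinds of Pareto efficiency. The saving is a factor of almost $m$ with two agents. It is a factor of almost $m^n$ with $n\ge8$ agents and few utility values. With arbitrary utilities and $n\ge3$ our saving is small. For $n\ge9$, the affine degeneracy conjecture implies that no algorithm saves more than $1+O(1/n)$ in the exponent. The exact exponents remain open.

\begin{ques}
Can an SNE of a two--agent game with arbitrary utilities be verified with $O(m^{3-\eta})$ operations for some $\eta>0$?
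\end{ques}

\begin{ques}
With arbitrary utilities, can the exponent be lowered to $n^2-1+o(1)$ for every fixed $n$?
\end{ques}

\begin{ques}
With utilities from a fixed finite set, is an exponent below $n^2-n$ possible for some $n$?
\end{ques}

\end{document}
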